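# How many latent state transitions fit the data? Universality and a tight bound under autocorrelated noise

Claude

*Autonomous unpublished manuscript*

## Abstract

This work measures how badly the transition function of a latent dynamical system can fail to be identifiable when the process noise is autocorrelated. Hızlı et al. (2024) state that sufficiently variable noise, either nonstationary or autocorrelated, identifies both the latent states and their transition. In the autocorrelated case, we show that the states are identified but the transition need not be. Under all of their assumptions:

1. The set of transitions that fit the data can be any nonempty real algebraic set.
2. With $K$ latent states, the largest number of first-order identifiable transitions that fit one distribution is $2^{\Theta(K^2)}$. The classical count for linear systems is below $4^K$.
3. Deciding whether a second transition exists is complete for the existential theory of the reals.

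The examples are analytic, stationary and stable, and their noise is conditionally Gaussian.

## 1 Introduction

We study what a sequence of observations reveals about the law of motion behind it. Take the example of Hızlı et al. (2024), a drone filmed in a changing wind. If the drone keeps drifting, the cause may be its own momentum or a gust that has not died down. The first belongs to the transition function and the second to the memory of the noise. A controller needs to tell them apart, because it can act on the drone but not on the wind.

**Identifiability.** Nonlinear independent component analysis recovers latent variables from temporal dependence or auxiliary variables (Hyvärinen and Morioka, 2017; Hyvärinen et al., 2019). Morioka et al. (2021) extended this approach to the innovations of an autoregression, and Yao et al. (2021) to interacting latent states. Hızlı et al. (2024, Theorem 2) combined the two to identify the transition. Their auxiliary variable is either an observed regime or the previous value of the noise. Ye et al. (2026) identify transitions from context samples of an environment. We treat the case in which the auxiliary variable is the previous noise value, which is itself hidden.

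**Identifiability under autocorrelated noise.** In the scalar model $z_t=az_{t-1}+s_t$, $s_t=bs_{t-1}+e_t$, the coefficients $a$ and $b$ can be exchanged. This is well known in econometrics (see McManus et al., 1994). Ackerberg et al. (2023) and Sentana (2024) study related finite ambiguities of moment conditions.

In $K$ dimensions, the linear alternatives solve a matrix Riccati equation and correspond to invariant subspaces of a $2K\times2K$ matrix (Potter, 1966). If its eigenvalues are distinct, there are at most $\binom{2K}{K}$ of them. Sedaghat (2009) studies factorizations of nonlinear difference equations. We know of no earlier result on the possible shapes, or the worst-case size, of the nonlinear identified set.

**Our contributions.** We construct nonlinear systems for which every observationally equivalent smooth model can be listed. The list is the solution set of a matrix equation that can encode any polynomial system. This gives universality, hardness, and examples with $2^{\Omega(K^2)}$ isolated transitions. We also prove an upper bound of $3^{K^2}$ on the number of first-order identifiable transitions of any nondegenerate system.

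Three ideas come from elsewhere. Describing a cascade by an invariant plane field is standard in geometric control (Isidori, 1995). Our algebraic encoding is in the spirit of Reineke's (2012) theorem that every projective variety is a quiver Grassmannian. The count uses Strassen's (1987) degeneration of matrix multiplication into independent scalar products.

## 2 A dynamical system framework with autocorrelated noise

We first fix the model, then list the assumptions and state the results.

### 2.1 Generative model

Latent states $z_t\in\mathbb R^K$, noise $s_t\in\mathbb R^K$ and observations $x_t\in\mathbb R^D$ are generated by

$$
\begin{aligned}
(z_0,s_1)&\sim\nu, &&\text{initial condition}\\
s_{t+1}\mid z_0,s_{1:t}&\sim\textstyle\prod_k p_k(s_{k,t+1}\mid s_t), &&\text{process noise}\\
z_t&=f(z_{t-1},s_t), &&\text{state transition}\\
x_t&=g(z_t). &&\text{observation}
\end{aligned}
$$

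The functions $f$, $g$ and the conditional distribution functions of the noise are $C^\infty$. The densities $p_k$ are positive. A learned model has the same form and latent dimension, and conditions on its own previous noise.

**Augmented dynamics.** For $\tau\in(0,1)^K$, let $G_k(u,\tau)$ be the $\tau_k$-quantile of $p_k(\cdot\mid u)$. One step maps the configuration $c=(w,u)=(z_{t-1},s_t)$ to

$$
\Psi_\tau(w,u)=\big(f(w,u),G(u,\tau)\big),\qquad
D\Psi_\tau=\begin{pmatrix}F&\Lambda\\0&\Gamma\end{pmatrix},
$$

with $\tau$ uniform. Here $F=\partial_wf$ is the *state Jacobian*, $\Lambda=\partial_uf$ and $\Gamma=\partial_uG$. We regard $\Gamma$ as a function of $u$ and $s'=G(u,\tau)$. Its $k$th row depends on $s'$ only through $s'_k$.

### 2.2 Identifiability theory

Assumptions (A0)–(A5) are those of Hızlı et al. (2024), with the regularity made explicit.

- **(A0) Distribution matching.** The true and learned laws of $x_{1:T}$ agree for some $T\ge3$.
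- **(A1) Injectivity and bijectivity.** The map $g$ is an embedding with closed image, and $(w,u)\mapsto(w,f(w,u))$ is a diffeomorphism of $\mathbb R^{2K}$.
- **(A2) Decomposed transitions.** The component $f_k(w,u)$ depends on $u$ only through $u_k$. We orient the noise so that $\partial f_k/\partial u_k>0$.
- **(A3) Conditionally independent noise.** The noise factorizes as above, and $s_1$ has a positive density given $z_0$.
- **(A4) Sufficient variability of the states.** Fix the previous state $y$, and let $\eta_k(z_k,u)$ be the log-density of $f_k(y,s'_k)$ for $s'_k\sim p_k(\cdot\mid u)$. For all $y,z$ there is an index $l$ such that the vectors $(\partial_{u_l}\partial_{z_k}\eta_k,\ \partial_{u_l}\partial_{z_k}^2\eta_k)_{k\le K}$ span $\mathbb R^{2K}$ as $u$ varies.
- **(A5) Sufficient variability of the noise.** The same holds for $\log p_k(s_k\mid u)$.

Our upper bounds need one more assumption on the true model. All our examples satisfy it as well.

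- **(A6) Nondegenerate memory.** For each $u$, the map $f(\cdot,u)$ is a diffeomorphism of $\mathbb R^K$, and $\Gamma(u,s')$ is invertible for a dense set of $s'$.

A learned model *matches* $\mathcal M$ if it satisfies (A0)–(A3). Every such model computes its state from $x_t$ and its noise from $(x_{t-1},x_t)$. Two models have *the same transition* if their states, and also their noises, agree up to a permutation and element-wise invertible maps. The **identified set** $\mathcal I(\mathcal M)$ is the set of matching models modulo this relation. The conclusion of Theorem 2 of Hızlı et al. is that it has one element.

**First-order identifiability.** Perturb the noise to $s_t+\epsilon\varphi(z_{t-1},s_t)$, where $\varphi$ is smooth and $\varphi_k(w,u)$ depends only on $(w,u_k)$. To first order in $\epsilon$, the noise recursion gains the term

$$
\epsilon\,\big[\varphi(f(w,u),s')-\Gamma(u,s')\varphi(w,u)\big].\tag{1}
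$$

A change of the noise law absorbs this term exactly when it does not depend on $w$. We call the transition **first-order identifiable** if this happens only for $\varphi$ independent of $w$, that is, only for element-wise reparametrizations. This is a nonparametric form of Rothenberg's (1971) rank condition for local identification.

**Remark.** The proof of Hızlı et al. conditions both models on one variable $u$, and we do not dispute their result for an observed regime. With autocorrelated noise, the two models condition on $s_{t-1}$ and $\hat s_{t-1}$. Holding the first fixed does not hold the second fixed, so the step that differentiates in the past state fails.

### 2.3 Main theoretical contribution

The first theorem limits the ambiguity, and the other three show how large it can be within that limit. Proofs are in Appendix A.

**Theorem 1 (One Jacobian determines the transition).** *Let $\mathcal M$ satisfy (A1)–(A4) and (A6). Every matching model recovers the states up to a permutation and element-wise maps. After aligning the states, two matching models have the same transition if and only if their state Jacobians agree at one pair $(z_{t-1},z_t)$.*

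We therefore view $\mathcal I(\mathcal M)$ as a subset of $\mathbb R^{K\times K}$, using the pair $(0,0)$. Call a model *stable* if any two trajectories driven by the same noise merge exponentially fast in observation space, almost surely.

**Theorem 2 (Universality).** *For every nonempty real algebraic set $\mathcal V$, there is a model $\mathcal M$ such that $\mathcal I(\mathcal M)$ is a real algebraic set isomorphic to $\mathcal V$. Each of its elements is represented by an analytic, stationary, stable model that has conditionally Gaussian noise and satisfies (A1)–(A6). These models share the decoder and the law of the entire observed process.*

**Theorem 3 (The number of transitions).** *Let $n(K)$ be the largest number of first-order identifiable elements of $\mathcal I(\mathcal M)$, over $K$-dimensional models satisfying (A1)–(A6). For $K\ge26$ and $m=\lfloor(K-1)/25\rfloor$,*

$$
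2^{m(m+1)/6}\le n(K)\le3^{K^2}.
$$

*Thus $n(K)=2^{\Theta(K^2)}$. The lower bound holds for models as in Theorem 2 whose identified set is finite and contains only first-order identifiable transitions. The upper bound holds for all $K$.*

**Theorem 4 (Hardness).** *For the models $\mathcal M(A,B)$ of Section 3 with rational $A,B$, deciding whether $\mathcal I(\mathcal M)$ has more than one element is $\exists\mathbb R$-complete, and hence NP-hard.*

Unless P = NP, no condition checkable in polynomial time can therefore replace (A5) and be both necessary and sufficient.

## 3 Explicit construction using a modulated linear system

Let $K=N+1$ and split $\{1,\dots,N\}$ into consecutive blocks. Let $\Delta$ be the diagonal matrix equal to $\ell/K$ on the $\ell$th block, for $\ell=1,2,\dots$. Write $z=(v,\zeta)$ and $s=(r,\sigma)$, where $v$ and $r$ are scalars.

**Transition and decoder.** For invertible $A,B\in\mathbb R^{N\times N}$, the model $\mathcal M(A,B)$ has the transition

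$$
v_t=v_{t-1}/K+r_t,\qquad
\zeta_t=e^{-v_{t-1}\Delta/K}\big(Ae^{v_{t-1}\Delta}\zeta_{t-1}+\sigma_t\big).
$$

It is decomposed because $\Delta$ is diagonal. The decoder is $g(v,\zeta)=(v,\xi)$ with $\xi=e^{v\Delta}\zeta$, so that

$$
\xi_t=e^{r_t\Delta}(A\xi_{t-1}+\sigma_t).\tag{2}
$$

**Noise.** For $k=1,\dots,K$, put $\lambda_k(r)=2+\sin kr$ and $\mu_k(r)=\cos(kr)/\lambda_k(r)$. With independent standard Gaussians $\varepsilon_{k,t}$, let

$$
s_{t+1}=\big(0,\ e^{r_t\Delta}B\sigma_t\big)+n_{t+1},\qquad
n_{k,t+1}=\mu_k(r_t)+\lambda_k(r_t)^{-1/2}\varepsilon_{k,t+1}.\tag{3}
$$

**The identified set.** Define

$$
\mathcal R(A,B)=\{X\text{ block diagonal}:\ X^2+BX=XA\}.
$$

A solution of a polynomial system is *nonsingular* if the linearized system has only the zero solution. Here this means that no nonzero block-diagonal $H$ satisfies $(B+X)H=H(A-X)$.

**Proposition 1.** *For any initial law allowed by (A3), the model $\mathcal M(A,B)$ satisfies (A1)–(A6), and the following hold.*

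1. *Its identified set consists exactly of the distinct transitions of $\mathcal M(A-X,B+X)$, for $X\in\mathcal R(A,B)$.*
2. *If $X$ is nonsingular, the corresponding transition is first-order identifiable.*
3. *If $\|A\|,\|B\|\le1/10$, all these models are stable, and they can be started so that all are stationary.*

The factor $e^{r_t\Delta}$ forces $X$ to be block diagonal. The off-diagonal blocks of the Riccati equation then become linear constraints that we are free to choose. This freedom is the source of Theorems 2–4.

## 4 Consequences for learning

**(Q1) Do the matching transitions differ in practice?** They give the same forecasts. But if a controller displaces $\xi_{t-1}$ by $\delta$, model $X$ predicts that $\xi_t$ moves by $e^{r_t\Delta}(A-X)\delta$. Any two of them disagree about some intervention.

**(Q2) Do longer sequences or more regimes help?** They do not. The equivalence holds path by path for any sequence $n_t$, so it survives any number of observed regimes that change $\mu_k$ and $\lambda_k$. It also holds when all models start from the known state $z_0=0$.

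**(Q3) How much side information is needed?** By Theorem 1, $K^2$ numbers suffice. Lemma 3 below, with two $m\times m$ unknowns and no equations, gives an identified set isomorphic to $\mathbb R^{2m^2}$ for $K=8m+1$. By invariance of domain, $\Omega(K^2)$ continuous real measurements are then necessary.

**(Q4) Does any structural assumption restore uniqueness?** Mutually independent noise processes do, provided the states interact. For this statement we let the index $l$ in (A4) vary along with $u$, which is all that our proofs use.

**Proposition 2.** *Assume (A1)–(A3), (A6) and this weaker form of (A4). Suppose that $p_k(\cdot\mid u)$ depends only on $u_k$, both in the true model and in a matching model. Suppose also that each $k$ has some $j\ne k$ with $\partial f_k/\partial w_j\ne0$ on a dense set. Then the two models have the same transition.*

## 5 Discussion

Under autocorrelated noise, sufficient variability identifies the states, but it allows the identified set of transitions to be any algebraic set. Local tests cannot rule this out, since $2^{\Omega(K^2)}$ exact fits can all be first-order identifiable.

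These are worst-case results, and we make no claim about typical systems. The constants in the two exponents of Theorem 3 are far apart. The upper bound does not count isolated transitions that fail to be first-order identifiable, and we leave their number open.

## Appendix A. Identifiability theory

### A.1 Proof of Theorem 1: One Jacobian determines the transition

**The states.** This step is the argument of Hyvärinen et al. (2019) and Yao et al. (2021), applied with two lags.

By (A1) and (A3), the pair $(z_1,z_2)$ has a positive density. Both decoders therefore have the support of $x_1$ as their image, and $h=g^{-1}\circ\hat g$ is a diffeomorphism. By (A0) and continuity, the conditional densities of the third state given the first two correspond everywhere under $h$.

Fix $z_2=y$. By (A6), $u=s_2$ takes every value as $z_1$ varies. So for every $u$, the function

$$\sum_k\eta_k(h_k(\hat z),u)+\log|\det Dh(\hat z)|$$

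is a sum of functions of single coordinates of $\hat z$. Differentiating in $\hat z_i$, $\hat z_j$ ($i\ne j$) and $u_l$ gives

$$
\sum_k\Big[(\partial_{u_l}\partial_{z_k}^2\eta_k)\,\partial_ih_k\,\partial_jh_k+(\partial_{u_l}\partial_{z_k}\eta_k)\,\partial_i\partial_jh_k\Big]=0.
$$

By (A4), $\partial_ih_k\,\partial_jh_k=0$. The invertible matrix $Dh$ thus has one nonzero entry in each row and column, and continuity makes the pattern constant. So $h$ is a permutation composed with element-wise maps.

From now on we align the learned model so that $\hat z=z$, with its noise ordered and oriented as in (A2).

**The plane field.** The learned noise is $\hat s_t=\alpha(z_{t-1},s_t)$, where $\alpha_k$ depends only on $(w,u_k)$ and is an increasing diffeomorphism in $u_k$. Define

$$
W=(\partial_u\alpha)^{-1}\partial_w\alpha,\qquad
\mathcal D(c)=\ker D\alpha(c)=\operatorname{range}\binom{I}{-W(c)}.
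$$

The field $\mathcal D$ is tangent to the level sets of $\alpha$, so it is integrable.

**Lemma 1.** *For all $c=(w,u)$ and $s'$, with $c'=(f(c),s')$,*

$$
W(c')\,\big(F(c)-\Lambda(c)W(c)\big)=\Gamma(u,s')\,W(c).\tag{4}
$$

*The matrix $F-\Lambda W$ is the learned state Jacobian, and it is invertible. Two matching models have the same transition if and only if they have the same $W$.*

*Proof.* In the coordinates $(z_{t-1},z_t)$, the map $\Psi_\tau$ returns $z_t$ and the conditional $\tau$-quantiles of $z_{t+1}$. It is therefore the same map for both models. For fixed $\tau$, the next learned noise is a function of the current one. Hence $D\Psi_\tau\,\mathcal D(c)\subseteq\mathcal D(c')$, which is (4).

Differentiating $f(w,u)=\hat f(w,\alpha(w,u))$ gives $\hat F=F-\Lambda W$. Suppose $\hat Fb=0$. Choosing $s'$ with $\Gamma$ invertible in (4) gives $Wb=0$. Then $Fb=0$, so $b=0$.

The level sets of $\alpha$ are connected, being graphs over $w$. Two models thus share $W$ exactly when one noise is a function of the other. That function is element-wise by the form of $\alpha_k$. ∎

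**Propagation.** Fix any $c_0$ and put $y_1=f(c_0)$. Every $c=(y,s)$ equals $\Psi_{\tau'}\Psi_\tau(c_0)$ for a unique pair $(\tau,\tau')$, which depends smoothly on $c$. Indeed, the intermediate configuration is $(y_1,u_1)$, where $u_1$ solves $f(y_1,u_1)=y$. Set

$$\Phi(c)=D\Psi_{\tau'}(y_1,u_1)\,D\Psi_\tau(c_0).$$

This matrix depends only on the true model. Since $\hat F$ is invertible, each step maps $\mathcal D$ onto $\mathcal D$, and so

$$
\mathcal D(c)=\Phi(c)\,\mathcal D(c_0).\tag{5}
$$

The Jacobian $\hat F(c_0)$ determines $W(c_0)$, and (5) then determines $W$ everywhere. Lemma 1 completes the proof. ∎

### A.2 Proof of Proposition 1: The exact identified set

**The assumptions.** Conditions (A1)–(A3) are immediate. For (A5), take $u_l=r$ and $\sigma=0$. The two entries for coordinate $k$ are

$$-k\sin kr-ks_k\cos kr\qquad\text{and}\qquad -k\cos kr.$$

These $2K$ functions of $r$ are linearly independent, so their values span $\mathbb R^{2K}$. Each $f_k$ is affine in $s_k$, so (A4) follows by rescaling the entries.

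The first part of (A6) follows from (2). For the second,

$$
\Gamma=\begin{pmatrix}\beta(r,r')&0\\ *&e^{r\Delta}B\end{pmatrix},\qquad
\beta(r,r')=-\frac{1+2\sin r}{(2+\sin r)^2}-\frac{(r'-\mu_1(r))\cos r}{2(2+\sin r)}.
$$

For every $r$, the function $\beta(r,\cdot)$ is affine and not identically zero. This proves (A6).

**Every solution gives a matching model.** Let $X\in\mathcal R(A,B)$. If $(A-X)b=0$, then $BXb=X(A-X)b=0$. Hence $Xb=0$, then $Ab=0$, and $b=0$. If a row vector $\ell$ satisfies $\ell(B+X)=0$, then $\ell XA=0$. Hence $\ell X=0$, then $\ell B=0$, and $\ell=0$. So $A-X$ and $B+X$ are invertible.

Put $\hat\sigma_t=\sigma_t+X\xi_{t-1}$. Then (2) holds with $A-X$ and $\hat\sigma_t$. Since $X$ commutes with $\Delta$ and $XA=(B+X)X$,

$$
\hat\sigma_{t+1}-e^{r_t\Delta}(B+X)\hat\sigma_t=\sigma_{t+1}-e^{r_t\Delta}B\sigma_t .
$$

Thus (3) holds with $B+X$ and the same $n_{t+1}$. The model $\mathcal M(A-X,B+X)$, started from $(z_0,\hat s_1)$, generates the same path. In the state coordinates $(v,\xi)$, its field is $W=\operatorname{diag}(0,X)$. Different $X$ therefore give different transitions.

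**There are no other matching models.** Equation (4) keeps its form under a change of state coordinates, so we use $(v,\xi)$. The next lemma treats (4) and its linearization together.

**Lemma 2.** *Let $\kappa\in\{0,1\}$. Suppose that a matrix field $W$ on $\mathcal M(A,B)$ satisfies*

$$W(c')\big(F(c)-\kappa\Lambda(c)W(c)\big)=\Gamma(u,s')W(c)$$

*for all $c,s'$. Then $W=\operatorname{diag}(0,X)$ for a constant block-diagonal $X$ with $\kappa X^2+BX=XA$.*

*Proof.* As in Lemma 1, $F-\kappa\Lambda W$ is invertible. Given any state $y$ and any $u=(r,\sigma)$, choose $w$ with $f(w,u)=y$. The first row of $W(y,s')$ is then $\beta(r,r')$ times a vector independent of $s'$. Taking $r=\pi/2$ shows that this row does not depend on $s'$. Taking $r=0$, where $\beta(0,\cdot)$ has a zero, shows that it vanishes.

Write the remaining rows as $(b,X)$, with $b$ a column. Here $F=\operatorname{diag}(1/K,e^{r\Delta}A)$, and the last $N$ columns of $\Lambda$ are $\binom{0}{e^{r\Delta}}$. Now $\Gamma W(c)$ is independent of $s'$, so $b$ and $X$ depend only on the state. For $w=(v,\xi)$ and $y=(v/K+r,\ e^{r\Delta}(A\xi+\sigma))$, the equation reads

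$$
X(y)\,e^{r\Delta}\big(A-\kappa X(w)\big)=e^{r\Delta}BX(w),\tag{6}
$$

$$
b(y)/K=\big(e^{r\Delta}B+\kappa X(y)e^{r\Delta}\big)\,b(w).\tag{7}
$$

The matrix $A-\kappa X(w)$ is invertible, because $F-\kappa\Lambda W$ is block triangular and invertible. Taking $w=0$ in (6) shows that

$$X(v,\xi)=e^{v\Delta}Me^{-v\Delta}=:X(v)$$

for a constant $M$. Expand $X(v)=\sum_\delta e^{\delta v}X_\delta$, where $\delta\in K^{-1}\mathbb Z$ and $|\delta|<1$. The coefficient $X_0$ is the block-diagonal part of $M$. Equation (6) becomes

$$X(v/K)\big(A-\kappa X(v)\big)=BX(v).$$

An exponent $\delta/K+\delta'$ lies in $K^{-1}\mathbb Z$ only when $\delta=0$. Distinct exponentials are linearly independent, so we may keep only the terms with exponents in $K^{-1}\mathbb Z$. This gives

$$(B+\kappa X_0)\,X(v)=X_0A.$$

Its constant term is $(B+\kappa X_0)X_0=X_0A$. The row-vector argument above shows that $B+\kappa X_0$ is invertible. Hence $X(v)=X_0$ for all $v$.

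Taking $w=0$ in (7) now gives $b(v,\xi)=e^{v\Delta}b_0$ for a constant $b_0$. Substituting back,

$$K^{-1}e^{v\Delta/K}b_0=(B+\kappa X_0)\,e^{v\Delta}b_0 .$$

All exponents on the right lie in $K^{-1}\mathbb Z$, and none on the left does. So $b_0=0$. ∎

Lemma 1 and the case $\kappa=1$ complete part 1.

**First-order identifiability.** Suppose that (1) is independent of $w$ in the model $\mathcal M(A-X,B+X)$. Differentiating in $w$ shows that $\partial_w\varphi$ satisfies the equation of Lemma 2 for that model, with $\kappa=0$. Hence $\partial_w\varphi=\operatorname{diag}(0,H)$, where $H$ is block diagonal and $(B+X)H=H(A-X)$. If $X$ is nonsingular, then $H=0$. This proves part 2.

**Stationarity and stability.** The chain $r_t$ has Gaussian steps with mean in $[-1,1]$ and variance in $[1/3,1]$. It satisfies Doeblin's condition, so it has an ergodic stationary version, in which $\mathbb E|r_t|\le2$. The pair $(\xi_{t-1},\sigma_t)$ follows an affine recursion with integrable increments and linear part

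$$
M_t=\begin{pmatrix}e^{r_t\Delta}A&e^{r_t\Delta}\\0&e^{r_t\Delta}B\end{pmatrix}.
$$

In the norm $\|\xi\|/100+\|\sigma\|$, we have $\|M_t\|\le0.11\,e^{|r_t|}$. Since $\log0.11+2<0$, the ergodic theorem makes products of the $M_t$ decay exponentially, almost surely.

The series obtained by iterating into the past therefore converges, and so does $v_t=\sum_{j\ge0}K^{-j}r_{t-j}$. This gives a stationary version, in which every $\hat\sigma_t$ is stationary too.

Finally, let $\delta_t$ be the difference of two $\xi$-trajectories of model $X$ under the same noise. Then $(\delta_t,-X\delta_t)=M_t(\delta_{t-1},-X\delta_{t-1})$, so $\delta_t$ decays exponentially. Differences in $v$ decay like $K^{-t}$. This proves part 3. ∎

### A.3 Proof of Theorem 2: Universality

**Lemma 3.** *Consider $J$ equations*

$$QC_jP+B_jP=QA_j\qquad(j=1,\dots,J)\tag{8}$$

*in unknowns $P\in\mathbb R^{m_1\times n_1}$ and $Q\in\mathbb R^{m_2\times n_2}$. Let $N\ge(J+2)(m_1+n_1+m_2+n_2)$. There are a block partition, invertible $N\times N$ matrices $A,B$ of norm at most $1/10$, and an injective linear map that takes the solution set of (8) onto $\mathcal R(A,B)$. Nonsingular solutions go to nonsingular solutions. For rational data, the construction is rational and takes polynomial time.*

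*Proof.* **Step 1: one unknown.** Let $Z$ have size $m\times n$, with $m=m_1+m_2$ and $n=n_1+n_2$. The linear equation $\operatorname{diag}(I,0)Z=Z\operatorname{diag}(I,0)$ forces $Z=\operatorname{diag}(P,Q)$. Replace each coefficient $M$ in (8) by $\left(\begin{smallmatrix}0&0\\M&0\end{smallmatrix}\right)$ of the appropriate size. After renaming coefficients, we have an equivalent system

$$E_j(Z):=ZC_jZ+B_jZ-ZA_j=0\qquad(j=1,\dots,J+1).$$

**Step 2: one equation.** Take $X=\operatorname{diag}(X_0,\dots,X_{J+1})$, with blocks of size $m+n$. Block $(i,j)$ of the equation $X^2+BX=XA$ is

$$\delta_{ij}X_i^2+B_{ij}X_j=X_iA_{ij}.$$

For $j\ge1$, choose

$$
\begin{aligned}
B_{0j}&=I, & A_{0j}&=\begin{pmatrix}0&0\\C_j&I_n\end{pmatrix},\\
B_{j0}&=\operatorname{diag}(I_m,2I_n), & A_{j0}&=\operatorname{diag}(0,I_n),\\
B_{jj}&=\operatorname{diag}(B_j,0), & A_{jj}&=\begin{pmatrix}0&0\\A_jC_j&A_j\end{pmatrix},
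\end{aligned}
$$

and set all other blocks to zero. Equation $(0,j)$ says $X_j=X_0A_{0j}$. Equation $(j,0)$ then says $\operatorname{diag}(I,2I)X_0=X_0\operatorname{diag}(0,I)$. These linear equations hold exactly when

$$
X_0=\begin{pmatrix}0&Z\\0&0\end{pmatrix},\qquad X_j=\begin{pmatrix}ZC_j&Z\\0&0\end{pmatrix}
$$

for some $Z$. On this linear space, equation $(0,0)$ holds identically, and equation $(j,j)$ reads

$$\begin{pmatrix}E_j(Z)C_j&E_j(Z)\\0&0\end{pmatrix}=0.$$

So the solution sets correspond, and so do the kernels of the linearized systems.

**Step 3: size and norm.** To increase $N$ by one, add a $1\times1$ block $X_*$. Let $B_{0*}$ be a nonzero column and let all other new entries be zero. This adds a linear equation that forces $X_*=0$.

Finally, replace $(A,B)$ by $(I/15+\epsilon A,\ I/15+\epsilon B)$, where $\epsilon>0$ is rational and $\epsilon\|A\|,\epsilon\|B\|\le1/30$. The new matrices are invertible with norm at most $1/10$, and the solutions are multiplied by $\epsilon$. ∎

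Any system $a^\top C_ja+b_j^\top a=0$ in $a\in\mathbb R^d$ has the form (8). Take $P=a$ and $Q=a^\top$, and enforce this relation by the equations $e_i^\top P=Qe_i$.

Now translate $\mathcal V$ so that it contains $0$. Introduce a variable for each nonconstant monomial up to the degree of its defining polynomials, together with the quadratic relations that define these variables. The defining polynomials become linear forms. The resulting set is isomorphic to $\mathcal V$ and is cut out by quadratics without constant terms. By Lemma 3, it is isomorphic to some $\mathcal R(A,B)$.

The state Jacobian of model $X$ at the pair $(0,0)$ is $\operatorname{diag}(1/K,A-X)$. Proposition 1 therefore gives the theorem. ∎

### A.4 Proof of Theorem 3: The number of transitions

**Lower bound.** We first need a matrix equation with many real solutions. The weights in the next proof follow Strassen (1987).

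**Lemma 4.** *For each $m\ge1$ there are real $m\times m$ matrices $L,C$ such that $Y^2+LYL=C$ has finitely many real solutions, all nonsingular, and at least $2^{m(m+1)/6}$ of them.*

*Proof.* Index rows and columns by $0,\dots,d$, where $d=m-1$. The symmetric weights

$$\omega_{ij}=\tfrac12(i^2+j^2)+2ij-d(i+j)+\tfrac13d^2$$

satisfy $\omega_{ik}+\omega_{kj}+\omega_{ij}=(i+j+k-d)^2$. For $\gamma>0$, put

$$
Y_{ij}=\gamma^{\omega_{ij}}y_{ij},\qquad C_{ij}=\gamma^{-\omega_{ij}},\qquad L=\operatorname{diag}\big(\gamma^{M(d/2+1/4-i)}\big).
$$

Entry $(i,j)$ of the equation, multiplied by $\gamma^{\omega_{ij}}$, becomes

$$
\sum_k\gamma^{(i+j+k-d)^2}y_{ik}y_{kj}+\gamma^{\rho_{ij}}y_{ij}=1,\qquad
\rho_{ij}=M\big(d+\tfrac12-i-j\big)+2\omega_{ij}.
$$

Fix $M$ so large that $\rho_{ij}>0$ when $i+j\le d$ and $\rho_{ij}<0$ otherwise. In the second case, multiply the equation by $\gamma^{-\rho_{ij}}$. As $\gamma\to0$, the coefficients converge to those of the system

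$$
y_{ik}y_{kj}=1\quad(i+j+k=d),\qquad y_{ij}=0\quad(i+j>d).
$$

Label each variable $y_{ik}$ with $i+k\le d$ by the triple $(i,k,d-i-k)$. The first group of equations says that the variables at a triple and at its cyclic shift have product one. The system therefore splits over the cyclic orbits of triples:

- An orbit of size one gives $y^2=1$.
- An orbit of size three gives $y_1y_2=y_2y_3=y_3y_1=1$. Its solutions are $\pm(1,1,1)$, with Jacobian determinant $\pm2$.

There are $m(m+1)/2$ triples, hence at least $m(m+1)/6$ orbits. The limiting system thus has at least $2^{m(m+1)/6}$ nonsingular real solutions.

By the implicit function theorem, these persist for a small $\gamma>0$, and then under a small change of $C$. By Sard's theorem, we may take the new $C$ to be a regular value of $Y\mapsto Y^2+LYL$. All real solutions are then nonsingular. They form a discrete real algebraic set, which is finite. ∎

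Fix one solution $Y_*$. Write $Y=Y_*+P$ and let $Q=(Q_1,Q_2)\in\mathbb R^{m\times2m}$. The equation is equivalent to

$$
P=Q_1,\qquad LP=Q_2,\qquad Q_1P+Y_*P=-Q_1Y_*-Q_2L,
$$

and all solutions remain nonsingular. These are three equations of the form (8), with $m_1+n_1+m_2+n_2=5m$. Lemma 3 applies whenever $K-1\ge25m$, and Proposition 1 gives the lower bound.

**Upper bound.** We construct polynomials of degree at most three in $K^2$ variables, and show that each first-order identifiable transition gives a nonsingular common zero.

*Step 1: the polynomials.* Take $c_0=(w_0,u_0)$ and $\Phi$ from Section A.1. The matrix $\Phi(y,s)$ is invertible when $\Gamma(u_0,u_1)$ and $\Gamma(u_1,s)$ are. Since $y\mapsto u_1$ is a diffeomorphism, (A6) shows that this holds on a dense open set $\Omega$. For $Z\in\mathbb R^{K\times K}$, define

$$
E_Z(c)=\Phi(c)\binom{I}{-Z}\quad(c\in\mathbb R^{2K}),\qquad
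R_Z(c)=(Z,\ I)\,\Phi(c)^{-1}\quad(c\in\Omega).
$$

The columns $E_Z^i$ are smooth vector fields. On $\Omega$ they span the kernel of $R_Z$. With $[\cdot,\cdot]$ denoting the Lie bracket, consider the equations

$$
R_Z(\Psi_\tau c)\,D\Psi_\tau(c)\,E_Z(c)=0\qquad(\Psi_\tau c\in\Omega),\tag{9}
$$

$$
R_Z(c)\,[E_Z^i,E_Z^j](c)=0\qquad(c\in\Omega).\tag{10}
$$

Their entries are polynomials in $Z$ of degree at most three. For a matching model, $Z_0=W(c_0)$ satisfies all of them, by (5) and because $\mathcal D$ is invariant and integrable. Distinct transitions give distinct $Z_0$.

*Step 2: linearization.* Suppose that some $\dot Z\ne0$ is annihilated by the differentials of all these polynomials at $Z_0$. We show that the matching model is not first-order identifiable.

Put $Z=Z_0+\epsilon\dot Z$ and work in that model's coordinates $(w,\hat u)$, where $\mathcal D=\{d\hat u=0\}$. The matrix $E_{Z_0}$ has rank $K$ everywhere by (5). So near any configuration, for small $\epsilon$,

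$$E_Z=\binom{I}{-W_\epsilon}U_\epsilon,$$

with $U_\epsilon$ invertible, $W_0=0$, and both factors smooth. This defines a smooth field $\dot W=\partial_\epsilon W_\epsilon|_{\epsilon=0}$ on all of $\mathbb R^{2K}$. It is nonzero on $\Omega$, because there $\Phi(c)$ acts as a diffeomorphism of the Grassmannian. On $\Omega$ we also have $R_Z=V_\epsilon\,(W_\epsilon,\ I)$ with $V_\epsilon$ smooth and invertible.

The left sides of (9) and (10) are $O(\epsilon^2)$. We may remove the factors $U_\epsilon$ and $V_\epsilon$. For (10), this uses that the bracket modulo the plane field is linear over functions. The terms of order $\epsilon$ give

$$
\dot W(c')\hat F(c)=\hat\Gamma(\hat u,\hat s')\dot W(c),\qquad
\partial_{w_i}\dot W_{kj}=\partial_{w_j}\dot W_{ki}.\tag{11}
$$

The map $(c,\tau)\mapsto\Psi_\tau c$ is a submersion, so the preimage of $\Omega$ is dense. Both identities therefore hold everywhere by continuity.

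*Step 3: a nontrivial perturbation.* Given $y$, fix $c$ with $\hat f(c)=y$. Since $\hat F$ is invertible, the first identity in (11) shows that row $k$ of $\dot W(y,\hat s')$ depends on $\hat s'$ only through $\hat s'_k$. Define

$$\varphi(w,\hat u)=\int_0^1\dot W(\theta w,\hat u)\,w\,d\theta .$$

Then $\varphi_k$ depends only on $(w,\hat u_k)$. The second identity in (11) gives $\partial_w\varphi=\dot W\not\equiv0$. The first says that (1), formed in the learned model, has zero derivative in $w$. So this model is not first-order identifiable.

*Step 4: counting.* At every first-order identifiable $Z_0$, the differentials of our polynomials thus have rank $K^2$. Take any finite set of such points. A generic choice of $K^2$ elements from the finite-dimensional span of the polynomials has independent differentials at all of them. By Bézout's theorem, $K^2$ equations of degree at most three in $K^2$ unknowns have at most $3^{K^2}$ nonsingular solutions. ∎

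### A.5 Proof of Theorem 4: Hardness

The input consists of $A$, $B$ and the block sizes. By Proposition 1, a second transition exists exactly when $\mathcal R(A,B)$ has a nonzero element. The problem is therefore in $\exists\mathbb R$.

Deciding whether integer quadratic polynomials $q_1,\dots,q_J$ have a common zero $a\in\mathbb R^d$ is $\exists\mathbb R$-complete (see Schaefer and Štefankovič, 2017). Add a variable $\theta$ and consider

$$
\theta^2=\theta,\qquad (1-\theta)a_i=0,\qquad q_j(a)-q_j(0)+\theta q_j(0)=0.
$$

These equations are quadratic and have no constant terms. Their solutions are the origin and the points $(a,1)$ at which every $q_j(a)$ vanishes. Lemma 3 converts them in polynomial time into a model $\mathcal M(A,B)$. This model has a second transition exactly when the $q_j$ have a common real zero. ∎

### A.6 Proof of Proposition 2: Independent noise processes

Both $\Gamma$ and $\hat\Gamma$ are diagonal. Differentiate $\hat s'=\alpha(f(w,u),G(u,\tau))$ in $u$, at fixed $w$ and $\tau$. This gives

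$$
\hat\Gamma=\partial_u\alpha(c')\,\big(\Gamma+W(c')\Lambda\big)\,\partial_u\alpha(c)^{-1}.
$$

The matrices $\Lambda$ and $\partial_u\alpha$ are diagonal and invertible, so $W$ is diagonal everywhere.

Rewrite (4) as $W(c')F=(\Gamma+W(c')\Lambda)W(c)$. The right side is diagonal, so $W_{kk}(c')F_{kj}(c)=0$ for $j\ne k$. By the density assumption and continuity, $W=0$. Lemma 1 completes the proof. ∎
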